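# Copy complexity of diffusion map from the quantum kernel state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum diffusion map accesses a dataset of $N$ points through copies of the Gaussian kernel state $\hat K=K/N$. We ask how many copies are needed to recover the associated random walk, meaning its degrees to relative error $\epsilon$ and its symmetrized transition matrix to operator-norm error $O(\epsilon)$. Let $\kappa$ bound the ratio of the largest degree to the smallest, with $5\le\kappa\le N$, and let $\epsilon$ be below a small constant. In ambient dimension at least $7\ln N$, the worst-case answer is $N^2\kappa/\epsilon^2$, up to a factor $\log N$. For data of bounded intrinsic dimension it is $N\kappa^2/\epsilon^2$, up to polylogarithmic factors. In both regimes a single specified eigenvalue is already this expensive, which rules out a polylogarithmic eigen-decomposition from copies. For bounded intrinsic dimension and fixed $\kappa$ and $\epsilon$, we give an explicit collective measurement that uses $N\,\mathrm{polylog}\,N$ copies and $N^2\,\mathrm{polylog}\,N$ operations. Measuring one copy at a time, even adaptively, requires $\Omega(N^2)$ copies already for points on a line.

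## I. INTRODUCTION

High-dimensional data often lie near a low-dimensional set, and manifold learning looks for coordinates on that set. Diffusion map (DM) takes these coordinates from the eigenvectors of a random walk on the data [1]. The walk is obtained by dividing each row of a Gaussian kernel matrix $K$ by its sum, called the degree.

Sornsaeng, Dangniam, Palittapongarnpim and Chotibut proposed a quantum version, qDM [2]. It encodes the points in coherent states and discards the position register, which leaves the density matrix $\hat K=K/N$. The degrees and the transition matrix are then built from copies of $\hat K$ by density matrix exponentiation [3]. For well-conditioned degrees, Ref. [2] reports a polylogarithmic eigen-decomposition, followed by a readout that accounts for an $N^2$ bottleneck. Later quantum algorithms for DM use other inputs, such as classical pairwise distances [4] or a block encoding of a normalized graph gradient [5].

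We ask how many copies of $\hat K$ a diffusion map costs when every quantum operation is allowed. To our knowledge, this has not been studied. Let $d$ be the ambient dimension and let $\kappa$ bound the condition number of the degree matrix. For $5\le\kappa\le N$ and $N^{-O(1)}\le\epsilon\le1/2500$, we obtain the following worst-case answers.

| Data | Measurements | Copies |
|---|---|---|
| $d\ge7\ln N$ | arbitrary | $\tilde\Theta(N^2\kappa/\epsilon^2)$ |
| $d=o(\log N)$ | arbitrary | $N^{1+o(1)}\kappa^2/\epsilon^2$ |
| bounded intrinsic dimension | arbitrary | $\tilde\Theta(N\kappa^2/\epsilon^2)$ |
| $d=1$ | one copy at a time | $\Omega(N^2\kappa/\epsilon^2)$ |

The upper bounds recover the whole walk, while the lower bounds hold for one specified eigenvalue. The worst-case cost therefore arises before any eigenvector is read out. What reduces it is low dimension combined with collective measurement.

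General tomography of an $N$-dimensional state takes order $N^2$ copies at constant trace distance [6,7]. This does not settle our question, because constant trace distance does not control the degrees. Methods for sparse states exploit small support and rank [8], whereas $\hat K$ has full support and can have full rank.

Our bounds in terms of $d$ use two recent tools. One is the reduction of mixed-state tomography to pure-state tomography [9,10]. The other is dimension-free shadow tomography [11,12], which can now be run in polynomial time [13]. Applied directly, the latter treats $N^2$ observables that each act on $\Omega(N)$ copies. Our main algorithm uses neither tool, and for low-dimensional data with fixed $\kappa$ and $\epsilon$ it needs only nearly quadratically many operations. It combines the reuse of copies through gentle measurement [14,15] with random colorings in the spirit of color-coding [16]. The lower bounds use two-state discrimination, as in Ref. [17], and the averaging of divergences familiar from adaptive sensing [18].

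Section II defines the problem and Sec. III gives an overview. Sections IV and V describe the main algorithm. The theorems appear in Sec. VI and are discussed in Sec. VII. All proofs of lemmas and theorems are in Appendices A–C.

## II. DIFFUSION MAP FROM THE KERNEL STATE

### A. The walk and its readout

For $x_1,\dots,x_N\in\mathbb R^d$ with $N\ge2$, set
$$K_{ij}=e^{-\|x_i-x_j\|^2/2},\qquad d_i=\sum_jK_{ij}\ge1,\qquad D=\mathrm{diag}(d_i).$$
The transition matrix $P=D^{-1}K$ and its symmetrization $S=D^{-1/2}KD^{-1/2}$ share the eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots\ge0$. Write $\delta=\min_id_i$, $\Delta=\max_id_i$ and $\kappa_D=\Delta/\delta$.

An algorithm receives $n$ copies of $\hat K=K/N$ and a promise $\kappa_D\le\kappa$, where $\kappa\le N$. It has no other access to the data, and must succeed with probability at least $2/3$. We write $\tilde O(f)$ for $O(f\,\mathrm{polylog}f)$.

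For $0<\epsilon\le1/3$, an **$\epsilon$-readout** is a real symmetric matrix $\tilde K$ whose error $E=\tilde K-K$ satisfies
$$|(E\mathbf 1)_i|\le\epsilon d_i\quad\text{for all }i,\qquad\|D^{-1/2}ED^{-1/2}\|\le\epsilon.\tag{1}$$
Here $\mathbf 1$ is the all-ones vector and $\|\cdot\|$ is the operator norm.

Define $\tilde D$ and $\tilde S$ from $\tilde K$, and put $U=(D\tilde D^{-1})^{1/2}$. Then $\tilde S=U(S+D^{-1/2}ED^{-1/2})U$, so
$$\|\tilde S-S\|\le\epsilon\|U\|^2+\|U-I\|(\|U\|+1)\le\frac{2\epsilon}{1-\epsilon}\le3\epsilon.$$
Every eigenvalue is thus known to within $3\epsilon$. If an eigenvalue is separated from the others by $g$, the Davis–Kahan theorem gives its right eigenvector up to sign, with relative error $O(\epsilon/g)$ in the norm $\|D^{1/2}\cdot\|$. These eigenpairs define the diffusion map.

### B. Intrinsic dimension

We say that the data have **coarse dimension** at most $q\ge1$ if they can be partitioned into *cells* of diameter at most $1$ with the following property. For every $i$ and every $r\ge1$, at most $(7r)^q$ cells contain a point within distance $r$ of $x_i$. The algorithm is told $q$, but not the cells.

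The cells around a maximal $1/2$-separated subset show, by a volume comparison, that $q=d$ is always admissible. The same cells give $q=O(q_0)$ for data of doubling dimension $q_0\ge1$, in any ambient space.

Kernel values inside a cell are at least $e^{-1/2}$, so a cell has at most $2\Delta$ points. Consequently,
$$\#\{j:\|x_j-x_i\|\le r\}\le2\Delta(7r)^q\qquad(r\ge1).\tag{2}$$

## III. READOUT ROADMAP

In low dimension, nearly all of each degree comes from a neighborhood of not many more than $\Delta$ points. If the neighborhoods were known, simple two-level measurements would estimate the relevant entries of $K$. The difficulty is to find them, because a label $i$ says nothing about the position $x_i$.

Testing every pair of labels on fresh copies is too expensive, so we test all pairs on the same copies. A test on a distant pair almost surely rejects and hardly disturbs the state. A test on a nearby pair can disturb it substantially, but only within the group of labels near that pair. Random colors break the data into small groups, and a group of exactly two labels is tested as if its copies were fresh. This samples edges of the neighborhood graph, and short paths of sampled edges recover the neighborhoods.

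Fix a sufficiently large absolute constant $L_0$, and set
$$L=\max\{L_0,\lceil\ln(N/\epsilon)\rceil\},\quad R=L/7,\quad Q=L^q,\quad\eta=\frac{\epsilon}{4Q},\quad\Lambda=2\kappa(17L^2)^q.$$
In Sec. IV we assume $Q\le e^L$. We use scales $\ell=1,\dots,\ell_*$, where $\ell_*=\lceil\log_2(4\kappa/\eta)\rceil=O(L)$, and set
$$n_\ell=9N4^\ell L^2,\qquad T_\ell=\lceil2^{-\ell}\kappa QL^3/\eta\rceil.$$
A probability is *negligible* if it is $e^{-\Omega(L^2)}$. The numbers of copies and tests in Sec. IV are $e^{O(L)}$, so union bounds over them preserve this property.

## IV. QUANTUM SUBROUTINE FOR FINDING NEIGHBORHOODS

### A. Pair test

For $i\ne j$ and a batch of copies indexed by $t$, define the commuting observables
$$X_{ij}=\sum_t\big(|i\rangle\langle j|+|j\rangle\langle i|\big)^{(t)},\qquad Y_{ij}=\sum_t\big(|i\rangle\langle i|+|j\rangle\langle j|\big)^{(t)}.$$
A fresh copy contributes $\pm1$ to $X_{ij}$ with probability $(1\pm K_{ij})/N$, and contributes $0$ otherwise. The observable $Y_{ij}$ counts the nonzero contributions.

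The **pair test** is the two-outcome projective measurement that accepts on the spectral subspace $X_{ij}>L\sqrt{Y_{ij}}$. Only this one bit is measured. The threshold depends on $Y_{ij}$ because earlier tests can move weight between labels.

**Lemma 1.** *On $n_\ell$ fresh copies, except with negligible probability, the pair test accepts if $K_{ij}\ge2^{-\ell}$ and rejects if $\|x_i-x_j\|>R$.*

### B. Isolating pairs with random colors

We build a graph $H$ on the labels, starting with no edges. A **round** with $b$ colors at scale $\ell$ has three steps.

1. Color the labels independently and uniformly with $b$ colors.
2. On one batch of $n_\ell$ copies, apply the pair test to every pair of equal color, in order of $i+j \bmod N$. Keep the accepted pairs that share no label with another accepted pair.
3. The kept pairs form a matching, so their tests commute. Repeat these tests on $n_\ell$ fresh copies, and add the accepted pairs to $H$.

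For the analysis, link two labels if they have the same color and their points are within distance $R$. Call the connected components *groups*. A pair is *isolated* if it is a group.

**Lemma 2.** *Fix any coloring. Except with negligible probability, the round adds every isolated pair with $K_{ij}\ge2^{-\ell}$, and adds no pair at distance greater than $R$.*

### C. From sampled edges to neighborhoods

For every power of two $b\le16NQ$ and every scale $\ell$, run $T_\ell$ rounds. Let $G$ join the distinct labels whose graph distance in $H$ is at most $17L$. Let $B$ be the maximum vertex degree of $G$.

**Lemma 3.** *Suppose that the coarse dimension is at most $q$ and that $\kappa_D\le\kappa$. Except with negligible probability, $B\le\Lambda\delta$ and*
$$\sum_{j\ne i:\ \{i,j\}\notin G}K_{ij}\le\frac{\epsilon\delta}2\qquad\text{for all }i.\tag{3}$$

## V. ESTIMATING THE TRANSITION MATRIX

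Split the edges of $G$ into $4B$ matchings, some possibly empty. For each matching, measure fresh copies individually, using the basis vectors $(|i\rangle\pm|j\rangle)/\sqrt2$ on its pairs. This yields $X_{ij}$ for all those pairs at once. The whole procedure is summarized below.

> **Algorithm 1: Diffusion map readout**
>
> **Input:** copies of $\hat K$ and the parameters $N,\kappa,q,\epsilon$.
>
> 1. If $Q\le e^L$, construct $G$ as in Sec. IV. Otherwise let $G$ be the complete graph.
> 2. Set $\tau=\frac\epsilon2\max\{1,B/\Lambda\}$ and $n'=\lceil NBL^2/\tau^2\rceil$.
> 3. Measure $n'$ fresh copies for each of the $4B$ matchings.
> 4. Output $\tilde K$, with $\tilde K_{ii}=1$, with $\tilde K_{ij}=NX_{ij}/(2n')$ on the edges of $G$, and with zeros elsewhere.

The output has at most $N$ more nonzero entries than twice the number of copies measured. The leading eigenvectors of $\tilde S$ can then be found with a classical sparse eigensolver.

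## VI. COPY COMPLEXITY OF DIFFUSION MAP

**Theorem 1** (Readout of low-dimensional data). *If the coarse dimension is at most $q$ and $\kappa_D\le\kappa$, Algorithm 1 produces an $\epsilon$-readout from*
$$n=N\kappa^2\epsilon^{-2}L^{O(q)}$$
*copies. It uses $\tilde O(Nn)$ elementary gates and classical operations, not counting the preparation of the copies.*

**Theorem 2** (Readout in any ambient dimension). *For data in $\mathbb R^d$ with $\kappa_D\le\kappa$, each of the following numbers of copies suffices for an $\epsilon$-readout:*

*(a) $O(N^2\kappa\epsilon^{-2}\log N)$;*

*(b) $\tilde O(NA^{2/(1-\gamma)})$, for any $0<\gamma\le1/2$, where $A=3\kappa\epsilon^{-1}(4/\gamma)^{d/2}$.*

**Theorem 3** (Cost of one eigenvalue). *Let $5\le\kappa\le N$ and $\epsilon\le1/2500$. Consider estimating $\lambda_k$ to within $3\epsilon$ for all datasets in $\mathbb R^d$ with $\kappa_D\le\kappa$.*

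*(a) For every $d\ge1$ there is an index $k=k(N,\kappa,d)$ for which this requires*
$$\Omega\Big(\frac{N\kappa^2}{\epsilon^2}\min\Big\{\big(2/\sqrt3\big)^d,\ \frac N\kappa\Big\}\Big)\ \text{copies}.$$

*(b) If $d\ge C\log^3N$ for a suitable absolute constant $C$, it requires $\Omega(N^2\kappa/\epsilon^2)$ copies for $k=1$.*

*(c) For $d=1$ there is an index $k=k(N,\kappa)$ for which it requires $\Omega(N^2\kappa/\epsilon^2)$ copies, if the copies are measured one at a time with only classical memory between them. The measurements may be adaptive.*

These bounds give the table in Sec. I. The first row uses $(2/\sqrt3)^{7\ln N}\ge N$. The second uses Theorem 2(b) with $\gamma=d/\ln N$. The third uses Theorem 1 and the case $d=1$ of Theorem 3(a).

For fixed $\kappa$ and $\epsilon$, the cost is $N\min\{2^{\Theta(d)},N\}$ up to logarithmic factors, so it becomes quadratic at $d=\Theta(\log N)$. At the other extreme, $\kappa=N$, even points on a line require $\Omega(N^3)$ copies.

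For fixed $q$, $\kappa$ and $\epsilon$, Theorem 3(c) is tight up to logarithmic factors. Indeed, the tests in step 2 of a round form $N$ matchings. Giving each matching its own copies yields a single-copy algorithm with at most $N$ times as many copies, and Lemma 2 then follows directly from Lemma 1.

## VII. DISCUSSION AND CONCLUSION

We have determined the copy complexity of diffusion map, up to logarithmic factors, for bounded intrinsic dimension and for high ambient dimension. In the first regime, a collective measurement avoids the quadratic number of copies that copy-by-copy tomography needs.

The lower bounds apply to qDM as specified in Ref. [2], since that algorithm depends on the data only through copies of $\hat K$. The two datasets used for Theorem 3(b) differ by $\Omega(\epsilon)$ in a known diagonal entry of $S$. For constant $\epsilon$, a constant number of runs of constant-accuracy phase estimation on $S$ would distinguish them. The polylogarithmic bound in Theorem 1 of Ref. [2] therefore cannot hold in general, even when $\kappa_D\le5$. One missing factor is a normalization. The product of $\hat K$ with the normalized all-ones matrix has diagonal entries $d_i/N^2$, and they are treated there as $d_i$.

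Our lower bounds do not apply to algorithms that keep the position register or query the data memory directly. We also claim no speedup over classical algorithms that are given the coordinates.

Two questions remain open. For fixed $\kappa$ and $\epsilon$, our bounds leave the base of the exponential in $d$ between $2/\sqrt3$ and $64$, the latter from $\gamma=1/2$. We also do not know whether the nearly quadratic operation count in Theorem 1 can be reduced while keeping a nearly linear number of copies.

## Appendix A: Analysis of Algorithm 1

We use two inequalities from Ref. [19] for sums of independent real symmetric matrices of dimension at most $N$.

- *Chernoff.* Suppose that each summand lies between $0$ and $2I$, and that the mean of the sum is at least $\mu I$. Then the sum is at least $\mu I/2$, except with probability $Ne^{-\mu/16}$.
- *Bernstein.* Suppose that the summands are centered, have norm at most $c$, and have second moments summing to at most $vI$. Then the sum has norm at most $\tau$, except with probability $2N\exp[-\tau^2/(2v+2c\tau/3)]$.

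### 1. Proof of Lemma 1

Put $m=n_\ell/N=9\cdot4^\ell L^2$. The variables $X_{ij}$ and $Y_{ij}$ have means $2mK_{ij}$ and $2m$, and both have variance at most $2m$.

If $K_{ij}\ge2^{-\ell}$, Bernstein's inequality gives $X_{ij}\ge m2^{-\ell}$ and $Y_{ij}\le4m$, except with negligible probability. The test then accepts, because
$$m2^{-\ell}=9\cdot2^\ell L^2>6\cdot2^\ell L^2=L\sqrt{4m}.$$

If $K_{ij}$ were zero, the nonzero contributions would be independent fair signs. By Hoeffding's inequality, the test would accept with probability at most $e^{-L^2/2}$. For a pair at distance greater than $R$, the true distribution differs from this one by at most $n_\ell e^{-R^2/2}$ in total variation, which is negligible. ∎

### 2. Proof of Lemma 2

Step 3 uses fresh copies, so by Lemma 1 it adds no distant pair. It remains to show that step 2 keeps every isolated pair with $K_{ij}\ge2^{-\ell}$, since step 3 then accepts it.

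*Making the input block diagonal.* Every test in step 2 commutes with the projectors onto the color classes, on each copy. Deleting the entries of $\hat K$ between different colors therefore leaves the outcome distribution unchanged.

Next delete the remaining entries between different groups, and call the resulting state $\varrho$. Each of these entries is at most $e^{-R^2/2}/N$. The batch thus changes by at most $n_\ell Ne^{-R^2/2}$ in trace norm, which is negligible. We may assume that the input is $\varrho^{\otimes n_\ell}$.

*An ideal experiment.* Suppose that only the tests within groups are performed, and that every other test is recorded as a rejection.

For a group $\mathcal A$, let $\Pi_{\mathcal A}$ project onto its labels, and let $Z_{\mathcal A}^{(t)}$ be $I-2\Pi_{\mathcal A}$ acting on copy $t$. The input and all performed tests commute with every $Z_{\mathcal A}^{(t)}$. Hence the state at every time of the ideal experiment, including its classical record, is invariant under these unitaries.

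Take $i\in\mathcal A$ and $j\notin\mathcal A$. Conjugation by $Z_{\mathcal A}^{(t)}$ reverses the sign of the $t$-th term of $X_{ij}$ and fixes all the other terms. So, conditional on which terms are nonzero, their signs are independent and fair. At any time in the ideal experiment, the test on $\{i,j\}$ would therefore accept with probability at most $p=e^{-L^2/2}$. This holds however much the tests within groups have disturbed the state.

*Comparison with the real experiment.* By the gentle measurement lemma [14], performing such a test instead of recording a rejection changes the joint state by at most $2\sqrt p+p$ in trace norm. Replace the omitted tests by real ones, one at a time, from last to first. Each replacement acts on a state of the ideal experiment, and later operations cannot increase trace distance. The two experiments thus differ by at most $N^2(2\sqrt p+p)$, which is negligible.

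In the ideal experiment, the test on an isolated pair commutes with all other performed tests, because they involve disjoint labels. Also, $\varrho$ agrees with $\hat K$ on the two labels of the pair. The test therefore has its fresh-copy distribution, and accepts by Lemma 1. Every other pair containing one of these two labels is rejected, so the isolated pair is kept. ∎

### 3. Proof of Lemma 3

Except with negligible probability, the conclusion of Lemma 2 holds in all rounds. Every edge of $G$ then has length at most $17LR$. By (2),
$$B\le2\Delta(17L^2)^q\le\Lambda\delta.$$

To prove (3), we use only the rounds in which $b$ is the power of two satisfying $8\Delta Q\le b<16\Delta Q$. The probabilities below concern only their random colorings.

Consider two labels at distance at most $R$. They share a color with probability $1/b$. By (2), at most $4\Delta Q$ other labels are within distance $R$ of either one. The pair is therefore isolated with probability at least $1/(2b)$. Since $\ell_*=O(L)$ and $L_0$ is large, this applies to every pair with $K_{ij}\ge2^{-\ell_*}$.

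Call a cell $\mathcal C$ *significant for $i$* if $\sum_{j\in\mathcal C}K_{ij}\ge\eta\delta$. Such a cell has at least $\eta\delta$ points.

*Step 1: each cell with $|\mathcal C|\ge\eta\delta$ has diameter at most $16L$ in $H$.* Assume $|\mathcal C|\ge2$. Kernel values inside $\mathcal C$ exceed $1/2$, so its isolated pairs at scale $\ell=1$ enter $H$. Let $\mathcal L$ be the Laplacian of the multigraph formed by these pairs over the $T_1$ rounds.

Each round contributes the Laplacian of a matching, which lies between $0$ and $2I$. Its expectation is at least $1/(2b)$ times the Laplacian of the complete graph on $\mathcal C$. On the complement of the constant vector, we therefore have $\mathbb E\mathcal L\succeq\mu I$, where
$$\mu=\frac{T_1|\mathcal C|}{2b}\ge\frac{\kappa QL^3}{2\eta}\cdot\frac{\eta\delta}{32\Delta Q}\ge\frac{L^3}{64}.$$
The matrix Chernoff bound gives $\mathcal L\succeq\mu I/2$ on that subspace, except with negligible probability.

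The degree of a vertex in the multigraph is a sum of independent Bernoulli variables with total mean at most $T_1|\mathcal C|/b=2\mu$. Except with negligible probability, all these degrees are at most $4\mu$, and so $\|\mathcal L\|\le8\mu$.

The nonconstant eigenvalues of $I-\mathcal L/(8\mu)$ now lie in $[0,15/16]$. Every entry of its $16L$-th power is at least
$$\frac1{|\mathcal C|}-\Big(\frac{15}{16}\Big)^{16L}>\frac1N-e^{-L}\ge0.$$
Any two labels in $\mathcal C$ are thus joined by a path of at most $16L$ edges.

*Step 2: if $\mathcal C$ is significant for $i\notin\mathcal C$, then $i$ has an $H$-neighbor in $\mathcal C$.* The entries $K_{ij}<2^{-\ell_*}$ with $j\in\mathcal C$ sum to at most $2\Delta\cdot\eta/(4\kappa)\le\eta\delta/2$. Hence, for some $\ell\le\ell_*$, the entries in $[2^{-\ell},2^{1-\ell}]$ sum to at least $\eta\delta/(2\ell_*)$. There are at least $2^\ell\eta\delta/(4\ell_*)$ such entries.

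In one round, the events that $\{i,j\}$ is isolated are disjoint for different $j$. One of them occurs with probability at least
$$\frac{2^\ell\eta\delta}{4\ell_*}\cdot\frac1{2b}\ge\frac{2^\ell\eta}{128\,\ell_*\kappa Q}.$$
The probability that all $T_\ell$ rounds fail is at most $\exp[-L^3/(128\ell_*)]$, which is negligible.

*Step 3: the omitted entries.* By Steps 1 and 2, $G$ joins $i$ to all other labels in every cell significant for $i$. At most $Q$ cells have a point within distance $R$ of $x_i$, and each insignificant one contributes less than $\eta\delta$. All remaining cells contribute at most $Ne^{-R^2/2}\le\epsilon/4$ in total. The sum in (3) is therefore at most $Q\eta\delta+\epsilon/4\le\epsilon\delta/2$. ∎

### 4. Proof of Theorem 1

*Accuracy.* If $Q>e^L$, the complete graph satisfies (3), and $B<N\le\Lambda\delta$. In either case we may therefore assume the conclusions of Lemma 3, which give $\tau\le\epsilon\delta/2$.

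The omitted entries form a symmetric nonnegative matrix with row sums at most $\epsilon\delta/2$. Its operator norm obeys the same bound. If $B=0$, we are done. Otherwise $\tau\le B$, and we put $m=n'/N$.

The estimate on $G$ is unbiased. Each measured copy contributes an independent matrix, equal to zero or to
$$\pm\frac{|i\rangle\langle j|+|j\rangle\langle i|}{2m}.$$
After centering, these matrices have norm at most $1/m$. Each edge adds $1/(2m)$ to two diagonal entries of the sum of the uncentered second moments. The centered second moments thus sum to at most $BI/(2m)$.

By Bernstein's inequality, the statistical error has norm at most $\tau$, except with probability
$$2N\exp\Big(-\frac{3\tau^2m}{5B}\Big)\le2Ne^{-3L^2/5}.$$
The scalar inequality, with the same parameters, bounds each row sum of the error by $\tau$. Thus $\|E\|\le\epsilon\delta$ and $|(E\mathbf 1)_i|\le\epsilon\delta$ for all $i$, which implies (1).

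*Copies.* There are $O(L)$ values of $b$, so the rounds use
$$O(L)\sum_{\ell\le\ell_*}T_\ell n_\ell=O\big(N\kappa^2QL^6/\eta^2\big)=O\big(N\kappa^2\epsilon^{-2}L^{3q+6}\big)$$
copies. The final measurements use $4Bn'\le4N+16N\Lambda^2L^2/\epsilon^2$ copies. Both counts are at most $N\kappa^2\epsilon^{-2}L^{O(q)}$.

*Operations.* For fixed $c$, the pairs with $i+j\equiv c\pmod N$ form a matching, and their tests can be performed together. On each copy, reversibly rewrite the label as a pair index and one bit, and apply a Hadamard gate to the bit. Labels without a partner are marked and ignored.

A reversible sorting network on the copies and $N$ marker records then computes the counts for all pairs with $\tilde O(n_\ell)$ gates, as in the parallel lookup of Ref. [20]. Copy out the acceptance bits of the equally colored pairs, undo the computation, and measure those bits. Over all $c$, step 2 of a round costs $\tilde O(Nn_\ell)$ gates. Every other measurement costs $\tilde O(N)$ gates per copy by table lookup.

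The graph $H$ has at most $n$ edges, so breadth-first searches construct $G$ in $\tilde O(Nn)$ operations. To split $G$ into $4B$ matchings, assign its edges one at a time by random trials. Each trial succeeds with probability at least $1/2$, so $L^2$ trials per edge suffice except with negligible probability. ∎

## Appendix B: Upper bounds in any ambient dimension

### 1. Proof of Theorem 2(a)

There is a channel that converts $n$ copies of a state on $\mathbb C^N$ into $n$ copies of one random purification in $\mathbb C^N\otimes\mathbb C^N$ ([9]; see [10, Theorem 1.1]). Condition on this purification and write it as an $N\times N$ matrix $\Psi$, so that $\Psi\Psi^\dagger=K/N$.

Following Ref. [10], apply Hayashi's measurement [21]. Its outcome $V$ has density proportional to $|\langle V,\Psi\rangle|^{2n}$ on the unit sphere. Up to a phase,
$$V=\sqrt{1-\xi}\,\Psi+\sqrt\xi\,W,\qquad\mathbb E\xi=\frac{N^2-1}{n+N^2},$$
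where $W$ is a uniform unit vector orthogonal to $\Psi$ and independent of $\xi$. With probability at least $9/10$, we have $\xi\le\xi_0:=10N^2/n$. We will choose $n$ so that $\xi_0\le1$.

Realize $W$ as the normalization of $Z-\langle\Psi,Z\rangle\Psi$, where $Z$ has independent standard complex Gaussian entries. With probability at least $9/10$,
$$\|Z-\langle\Psi,Z\rangle\Psi\|_F=\Omega(N),\qquad|\langle\Psi,Z\rangle|=O(1),\qquad\|Z\|=O(\sqrt N).$$
Then $V=\alpha\Psi+\beta Z$, with $0\le\beta=O(\sqrt{\xi_0}/N)$ and $\big||\alpha|^2-1\big|=O(\sqrt{\xi_0})$. The error of the estimate $NVV^\dagger$ is
$$E'=(|\alpha|^2-1)K+N\beta\big(\alpha\Psi Z^\dagger+\bar\alpha Z\Psi^\dagger\big)+N\beta^2ZZ^\dagger.$$
Since $\|S\|=1$, $\|D^{-1/2}\Psi\|=N^{-1/2}$ and $D\succeq I$, we obtain
$$\|D^{-1/2}E'D^{-1/2}\|=O(\sqrt{\xi_0}).$$

Now consider the row sums. The variables $(\Psi Z^\dagger\mathbf 1)_i$ and $(Z\Psi^\dagger\mathbf 1)_i$ are centered Gaussians with variances $1$ and $\mathbf 1^TK\mathbf 1/N\le\Delta$. Conditional on the $i$-th row $z_i$ of $Z$, the variable $(ZZ^\dagger\mathbf 1)_i-\|z_i\|^2$ is a centered Gaussian with variance at most $N\|z_i\|^2$. Also $\|z_i\|^2\le\|Z\|^2=O(N)$.

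A union bound, with further failure probability $1/10$, gives for all $i$
$$|(E'\mathbf 1)_i|=O\Big(\sqrt{\xi_0}\,d_i+\sqrt{\xi_0\Delta\log N}+\xi_0\sqrt{\log N}\Big)=O\Big(d_i\sqrt{\xi_0\kappa\log N}\Big).$$
The last step uses $\Delta\le\kappa d_i\le\kappa d_i^2$.

Output $\tilde K=\mathrm{Re}(NVV^\dagger)$. Taking the real part increases neither error, so a sufficiently large $n=O(N^2\kappa\epsilon^{-2}\log N)$ gives (1). ∎

### 2. Proof of Theorem 2(b)

We use Theorem 1.2 of Ref. [11]. Given $M$ known observables between $0$ and $I$, it estimates all their means to within $1/4$, with probability $9/10$, from $O(\log^2M)$ copies of an unknown state of any finite dimension.

Set $\theta=A^{-1/(1-\gamma)}$ and $n_0=\lceil5N/\theta^2\rceil$. On $\hat K^{\otimes n_0}$, the observable $NX_{ij}/(2n_0)$ has mean $K_{ij}$ and variance at most $\theta^2/10$. By Chebyshev's inequality, it is within $\theta$ of $K_{ij}$ with probability at least $9/10$.

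Apply the cited theorem to the state $\hat K^{\otimes n_0}$ and the projectors onto $NX_{ij}/(2n_0)\ge t$, for all pairs and all $t\in\theta\mathbb Z\cap[0,1]$. This takes $\tilde O(N/\theta^2)$ copies of $\hat K$. Let $t_{ij}$ be the largest $t$ whose estimated acceptance probability exceeds $1/2$, or zero if there is none. Then
$$K_{ij}-2\theta<t_{ij}\le K_{ij}+\theta.$$
Set $\tilde K_{ii}=1$. For $i\ne j$, set $\tilde K_{ij}=t_{ij}$ if $t_{ij}\ge2\theta$, and $\tilde K_{ij}=0$ otherwise. In both cases,
$$|E_{ij}|\le3\min\{K_{ij},\theta\}\le3\theta^{1-\gamma}K_{ij}^\gamma.$$

It remains to bound $\sum_jK_{ij}^\gamma$. For any $y\in\mathbb R^d$, let $x_k$ be a nearest data point. Then $\|x_j-x_k\|\le2\|x_j-y\|$ for all $j$, so
$$\sum_je^{-2\|x_j-y\|^2}\le d_k\le\Delta.$$
The function $e^{-\gamma\|z\|^2/2}$ is the convolution of $e^{-2\|z\|^2}$ with a positive Gaussian measure of mass $(4/\gamma)^{d/2}$. Hence $\sum_jK_{ij}^\gamma\le(4/\gamma)^{d/2}\Delta$.

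It follows that $\sum_j|E_{ij}|\le\epsilon\Delta/\kappa\le\epsilon\delta$ for every $i$. Since $E$ is symmetric, this implies (1). ∎

## Appendix C: Lower bounds

Put $a=25\epsilon\le1/100$. Our datasets consist of $M$ *sites*, each holding coincident points, one further point called the *probe*, and possibly some padding points.

Placing a point or site *at infinity* means setting its kernel with everything else to zero. Padding points are always at infinity. Such configurations are limits of actual datasets in the same dimension. For fixed $n$, outcome probabilities and eigenvalues are continuous in $K$. Our bounds on $\kappa_D$ and on the eigenvalue separation are strict, so the lower bounds transfer to actual datasets.

Merging coincident points gives a reversible chain $\bar P$ with the same nonzero eigenvalues as $P$. If there are $k+1$ distinct locations, the smallest eigenvalue of $\bar P$ is $\lambda_k(P)$. By reversibility, it is at most every diagonal entry of $\bar P$.

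### 1. Moving one point

**Lemma 4.** *Suppose that the kernel matrix $F$ of the $M$ sites has off-diagonal row sums at most $1/2$. In the near dataset, let the probe have kernel $\theta$ with every site. In the far dataset, place it at infinity. Distinguishing the two requires $n\ge N/(36M\theta^2)$ copies.*

*Proof.* Write the near kernel as the Gram matrix of real unit vectors $\phi_i$. The probe's vector is $\zeta+\sqrt{1-\|\zeta\|^2}\,e$, where $\zeta$ lies in the span of the site vectors and $e$ is a unit vector orthogonal to the vectors of all other points. Since $F\succeq I/2$,
$$\|\zeta\|^2=\theta^2\,\mathbf 1^TF^{-1}\mathbf 1\le2M\theta^2.$$
Replacing the probe's vector by $e$ gives the far kernel.

The two purifications $N^{-1/2}\sum_i|i\rangle|\phi_i\rangle$ have overlap at least $1-\|\zeta\|^2/N$. The trace distance between $n$ copies is therefore at most $\sqrt{2n\|\zeta\|^2/N}$. Success probability $2/3$ requires it to be at least $1/3$. ∎

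### 2. Proof of Theorem 3(a)

Set
$$s=\lfloor\kappa\rfloor-1\ge4,\qquad M=\min\Big\{\big\lceil(2/\sqrt3)^d\big\rceil,\Big\lfloor\frac{N-1}s\Big\rfloor\Big\},\qquad\theta=\frac a{Ms}.$$
There are $M$ unit vectors in $\mathbb R^d$ with pairwise angles at least $60^\circ$. This is the classical covering argument for kissing numbers. The cone over a $60^\circ$ cap fits in a ball of radius $\sqrt3/2$, and the caps around a maximal separated set cover the sphere.

Scale these vectors to the radius $r$ defined by $e^{-r^2/2}=\theta$, and put $s$ points at each. Pad the dataset to size $N$, placing the near probe at the origin. Distinct sites have kernel at most $\theta$, so Lemma 4 applies. All degrees lie in $[1,s+a]$, so $\kappa_D<\kappa$.

Let $k+1=N-M(s-1)$ be the number of distinct locations. In the near dataset the probe has degree $1+a$, so $\lambda_k\le1/(1+a)$. In the far dataset every diagonal entry of $\bar P$ is at least $1-M\theta$. Gershgorin's theorem then gives $\lambda_k\ge1-2a/s\ge1-a/2$.

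The two values differ by at least $a/4>6\epsilon$, so an estimate within $3\epsilon$ distinguishes the datasets. Lemma 4 gives $n\ge NMs^2/(36a^2)$, which is the claimed bound. ∎

### 3. Proof of Theorem 3(b)

Now set $s=\lfloor\kappa/2\rfloor$ and $M=\lceil(N-1)/s\rceil$, so that $Ms\le2(N-1)$. Distribute $N-1$ points among $M$ sites, with between $1$ and $s$ points per site and no padding.

Put $r^2=\ln(2eM)$. Random sign vectors and Hoeffding's inequality give $M$ unit vectors in dimension $O(r^4\log M)=O(\log^3N)$ whose pairwise inner products are at most $1/r^2$ in absolute value. Place the sites at $r$ times these vectors. The kernel between distinct sites then lies in
$$\Big[\frac1{2e^2M},\ \frac1{2M}\Big].$$
Place the near probe on one additional coordinate axis, so that it has kernel $\theta=a/(N-1)$ with every site. This is possible because $\theta\le e^{-r^2/2}$. All degrees are less than $2s\le\kappa$.

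In the far dataset, $\lambda_1=1$. In the near dataset, for every row $i$ and every column $j$ other than the probe,
$$P_{ij}\ge\min\Big\{\frac\theta{1+a},\ \frac1{4e^2Ms}\Big\}=\frac a{(1+a)(N-1)}.$$
All rows of $P$ thus share a common part of mass $a/(1+a)$. Doeblin's bound gives $\lambda_1\le1/(1+a)<1-6\epsilon$. Lemma 4 now yields
$$n\ge\frac{N(N-1)s}{72a^2}=\Omega\Big(\frac{N^2\kappa}{\epsilon^2}\Big).$$
The diagonal entry of $S$ at the probe equals $1/(1+a)$ in the near dataset and $1$ in the far dataset, as used in Sec. VII. ∎

### 4. Proof of Theorem 3(c)

Take $s=\lfloor\kappa\rfloor-1$ and $M=\lfloor(N-1)/s\rfloor$. On the line, place $M$ sites of $s$ points each at infinity, and pad to size $N$. Under the null hypothesis, the probe is also at infinity. Under alternative $u\in\{1,\dots,M\}$, it has kernel $\theta=a/s$ with site $u$ only.

All these datasets have $\kappa_D<\kappa$. With $k+1=N-M(s-1)$, we have $\lambda_k=1$ under the null and $\lambda_k\le1/(1+a)$ under every alternative. The algorithm must therefore distinguish the null from each alternative.

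Fix any history of earlier outcomes. We may refine the next measurement into rank-one elements $|v\rangle\langle v|$, with unnormalized vectors $v$ and $\sum_v|v\rangle\langle v|=I$. Let $v_0$ be the component of $v$ on the probe, and let $v_u$ be its component on the normalized uniform superposition over site $u$.

The null probability of outcome $v$ satisfies
$$p(v)\ge\frac1N\Big(|v_0|^2+s\sum_u|v_u|^2\Big).$$
Under alternative $u$, the probability is $p(v)(1+z_u)$, where
$$z_u=\frac{2\theta\sqrt s\,\mathrm{Re}(\bar v_0v_u)}{Np(v)},\qquad|z_u|\le\theta\le\frac12,\qquad\sum_vp(v)z_u=0.$$
Outcomes with $p(v)=0$ are impossible under every hypothesis.

Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, the relative entropies from the null to the alternatives sum, for this step, to at most
$$\sum_vp(v)\sum_uz_u^2\le\sum_v\frac{4\theta^2|v_0|^2\,s\sum_u|v_u|^2}{N^2p(v)}\le\frac{4\theta^2}N\sum_v|v_0|^2=\frac{4\theta^2}N.$$
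In the chain rule, the history is averaged under the same null distribution for every $u$. The relative entropies of the full transcripts therefore sum to at most $4n\theta^2/N$.

By Pinsker's inequality, each of them must be at least $2/9$. Hence
$$n\ge\frac{NM}{18\theta^2}=\frac{NMs^2}{18a^2}=\Omega\Big(\frac{N^2\kappa}{\epsilon^2}\Big).\qquad∎$$
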